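# Oldest-Packets-First Scheduling in OFDM Downlink with Time-correlated Channels: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Ji, Srinivasan and Shroff state that *oldest packets first* (OPF) policies have the optimal delay rate-function when ON/OFF channels are non-negatively correlated and have geometric OFF periods. Under their assumptions, we give a short direct proof that every OPF policy achieves the rate-function they claim. It uses one application of Hall's theorem and one count over a busy period. We prove that this value is optimal among policies that serve packets in order of age. It is also optimal among all policies if the channels are i.i.d. in time, or if the formula is governed by arrivals alone or by outages alone, as when each user receives at most one packet per slot. Optimality among all policies is false in general: we give a Markovian channel that satisfies both conditions and a policy that exceeds the claimed optimum.

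## I. Introduction

In the downlink of an OFDM cell, a base station divides many orthogonal sub-carriers among many users in every time-slot. Each user has a queue at the base station, and fading decides which sub-carriers can serve which queues. Schedulers are commonly compared by letting the numbers of users and sub-carriers grow together and measuring the exponential decay rate, or rate-function, of the probability of poor performance.

For channels that are i.i.d. in time, this regime is well understood. Bodas et al. [2] used perfect matchings to optimize a queue-length rate-function. Sharma and Lin [3] turned to packet delay, which they analyzed through an auxiliary frame-based policy. Ji et al. [4] proved that all OPF policies are delay rate-function optimal, by showing that they dominate both the frame-based policy and a perfect-matching policy. A cheaper, near-optimal policy was given in [5].

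Qian et al. [1] extended this method to time-correlated channels. Their main theorem asserts that OPF policies remain optimal if the channel is non-negatively correlated and its OFF periods are geometric. Their proof, the only one we know of, relies on the frame estimates and dominance results of the earlier work, and treats several boundary cases separately. This raises a question: *can OPF policies be analyzed directly, and does the optimality claim survive?*

Our contributions are as follows. First, we prove the achievability half of the theorem at full strength, without frames, auxiliary policies, dominance arguments or separate boundary cases. Second, we prove the matching converse for order-preserving policies, and for all policies in the cases listed in Theorem 3. Third, we show that **the unrestricted converse is false, so Theorems 1 and 2 of [1] cannot be proved as stated**. Correlation lets a scheduler see an outage coming and serve the threatened queue early.

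Several ingredients are inherited. The matching estimates follow the idea of [2], [3]. The packet ordering, and the insight that two kinds of matching are needed, come from [4]. The split into short and long busy periods and the events used in the converse follow [3], [4], and the successive conditioning over time-slots follows [1]. The simplification comes from a single notion of a good slot, depending only on the channels (Lemma 1), and a direct count of good slots (Lemma 3).

Section II gives the model. Sections III and IV prove the upper and lower bounds, and Section V compares them. Section VI contains the counterexample, on which the earlier sections do not depend. Section VII concludes.

## II. System Model

We use the model of [1], with queues $Q_1,\dots,Q_n$ and $n$ servers. Packets arrive at the beginning of a slot and depart at its end. Let $W(\tau)$ be the largest packet delay at the beginning of slot $\tau$. Thus $W(0)>b$ means that a packet that arrived by slot $-b-1$ is still present after slot $-1$.

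### A. Arrival Process

Queue $Q_i$ receives $A_i(\tau)$ packets in slot $\tau$. These processes are stationary, ergodic and i.i.d. across users, with mean $p<1$. Write $A(\tau)=\sum_iA_i(\tau)$ and $A(\tau_1,\tau_2)=\sum_{\tau=\tau_1}^{\tau_2}A(\tau)$.

**Assumption 1.** For an integer $L\ge1$, we have $A_i(\tau)\le L$, and $\mathbb P(A(1,t)=Lnt)>0$ for all $t$ and $n$.

**Assumption 2.** For all $\epsilon,\delta>0$ there is $I_B(\epsilon,\delta)>0$ such that
$$\mathbb P\big(|A(\tau)-pn|>\epsilon n\text{ for more than }\delta t\text{ slots }\tau\in[1,t]\big)<e^{-ntI_B(\epsilon,\delta)}$$
whenever $t\ge T_B(\epsilon,\delta)$ and $n\ge N_B(\epsilon,\delta)$.

### B. Stochastic Connectivity

Each queue is joined to each server by a link that is ON or OFF. In one slot, a server can serve one packet over one of its ON links, and a queue may use several servers. The $n^2$ links are i.i.d. stationary processes, independent of the arrivals. Each alternates between independent ON and OFF periods, distributed as positive integer variables $U$ and $D$.

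**Assumption 3.** $U+D$ is aperiodic and has finite mean.

A link is then OFF with probability $\pi_0=\mathbb E[D]/\mathbb E[U+D]\in(0,1)$. A *history* of a link is a positive-probability list of its states in finitely many consecutive slots, ending just before the slots under consideration.

### C. Problem Formulation

A policy may use past and present arrivals and link states. For a fixed integer $b\ge0$, its rate-function is
$$I(b)=\lim_{n\to\infty}-\frac1n\log\mathbb P(W(0)>b).$$
We write $\underline I(b)$ and $\overline I(b)$ for the lower and upper limits. The system starts empty in slot $-T$, and the steady-state probability is the limit as $T\to\infty$. As in [1], we consider policies for which this steady state exists. The probability bounds in Sections III and IV hold uniformly over all large $T$.

Age ties are resolved as in [4], whose dominance lemma is used in [1]. Packets are ordered by arrival slot, then by their position among the arrivals to their own queue in that slot, and then by queue index. Packets that agree in the first two criteria form a *layer*. A layer has at most one packet per queue, and each slot creates at most $L$ layers.

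**Definition 1.** A policy is *OPF* if in each slot it serves the $k$ oldest packets, for the largest feasible $k$. The *strict* OPF policy serves no others. A policy is *order-preserving* if no packet ever departs while an older one stays.

## III. An Upper Bound on the Rate-function

Let $\lambda_t(\theta)=\log\mathbb E\,e^{\theta(A_1(1)+\dots+A_1(t))}$ and
$$I_A(t,x)=\sup_{\theta>0}\,[\theta(t+x)-\lambda_t(\theta)].$$
Define the arrival costs
$$a_c=\inf\{I_A(t,b-c):\ t\ge1,\ t+b-c<Lt\}\quad(0\le c\le b),\qquad a_{b+1}=0,$$
where $t$ is an integer and $\inf\emptyset=\infty$. Let $u_c$ be the probability that a link is OFF in $c$ given consecutive slots, with $u_0=1$. Let $v_c$ be the infimum, over histories, of the conditional probability of the same event.

We use Cramér's theorem [7] in the following form. If $V_1,V_2,\dots$ are bounded and i.i.d., and $y_n\to y\in(\mathbb EV_1,\operatorname{ess\,sup}V_1)$, then
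$$-\frac1n\log\mathbb P(V_1+\dots+V_n\ge ny_n)\to\sup_{\theta>0}\,[\theta y-\log\mathbb Ee^{\theta V_1}].$$

**Theorem 1.** Every policy satisfies
$$\overline I(b)\le\min\Big\{a_0,\ -\log u_{b+1},\ \min_{1\le c\le b}(a_c-\log v_c)\Big\}.\tag{1}$$
Every order-preserving policy satisfies
$$\overline I(b)\le\min_{0\le c\le b+1}(a_c-\log u_c).\tag{2}$$

*Proof.* If $A_n(-b-1)=L$ and all links of $Q_n$ are OFF during $[-b-1,-1]$, then $W(0)>b$. This gives the term $-\log u_{b+1}$ in both bounds.

Now fix $c\le b$ and $t\ge1$ with $t+b-c<Lt$. Let $\chi$ be the event that $A_n(-b-1)=L$ and the other queues together receive at least $n(t+b-c)$ packets during $[-t-b,-b-1]$. Since $pt<t+b-c<Lt$, Assumption 1 and Cramér's theorem give
$$\mathbb P(\chi)=e^{-nI_A(t,b-c)+o(n)}.$$
At most $n(t+b-c)$ packets depart during $[-t-b,-c-1]$. So on $\chi$, a packet that arrived by slot $-b-1$ remains after slot $-c-1$. For $c=0$, this already implies $W(0)>b$.

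For $c\ge1$, condition on the evolution through slot $-c-1$ and take the queue holding the oldest packet. Its links all stay OFF during $[-c,-1]$ with conditional probability at least $v_c^n$. Hence $\mathbb P(W(0)>b)\ge\mathbb P(\chi)v_c^n$.

On $\chi$, the youngest packet to arrive by slot $-b-1$ belongs to $Q_n$. Under an order-preserving policy, this particular packet must remain after slot $-c-1$. Since $\chi$ is independent of the links of $Q_n$, we get $\mathbb P(W(0)>b)\ge\mathbb P(\chi)u_c^n$. Optimizing over $t$ and $c$ proves both bounds. ∎

## IV. Achievable Rate-function of OPF Policies

In this section we suppose that, for some $\rho<1$,
$$\mathbb P(\text{a link is OFF}\mid\text{its history})\le\rho\quad\text{for every history}.\tag{3}$$
In particular $\pi_0\le\rho$. Put
$$J(0)=0,\qquad J(c)=-\log(\pi_0\rho^{c-1})\quad(c\ge1),$$
and
$$R_c=a_c+J(c),\qquad I_0(b)=\min_{0\le c\le b+1}R_c.\tag{4}$$

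**Theorem 2.** If (3) holds, every OPF policy satisfies $\underline I(b)\ge I_0(b)$.

### A. Properties of Good Slots

Take $n$ large and set
$$H=\lfloor n^{1/4}\rfloor,\qquad d=H^3,\qquad m=n-H^2.$$
In a given slot, a queue or server is *dead* if fewer than $d$ of its links are ON. A *hole* consists of $r$ queues and $s$ servers, with $rs\ge nH/2$, such that all links between them are OFF. A slot is *good* if it has no dead queue, no dead server and no hole. Otherwise it is *bad*.

By Hall's theorem [6], a set $X$ of packets can be served in one slot if and only if each $X'\subseteq X$ has at least $|X'|$ servers connected to its queues.

**Lemma 1.** In a slot with no hole, let $X$ be a set of packets, none in a dead queue. Then $X$ can be served in either of these cases:

(a) $|X|\le m$, and $X$ has at most $H$ packets per queue;

(b) no server is dead, and $X$ has at most one packet per queue.

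*Proof.* Suppose $X'\subseteq X$ violates Hall's condition. Let it occupy $r$ queues, and let $s$ be the number of servers connected to none of them. These queues are not dead, so
$$H^3\le n-s<|X'|\le Hr.$$
Thus $r>H^2$ and $Hr+s>n$.

We also have $s>H^2$. In case (a), this follows from $n-s<m$. In case (b), $n-s<r\le n$, so $s\ge1$. Any one of these $s$ servers has at least $H^3$ ON links, whence $H^3\le n-r<s$.

Finally, $Hr>n/2$ or $s>n/2$. In either case $rs>nH/2$, so there is a hole, a contradiction. ∎

Let $Z_t$ be the number of bad slots in $[-t-b,-1]$. For fixed $x\in(0,1)$, define
$$\phi_n(x)=2n^{d+1}x^{n-d}+4^nx^{nH/2}.$$
Since $d\log n=o(n)$ and $H\to\infty$, we have $\phi_n(x)=x^ne^{o(n)}$.

**Lemma 2.** Under (3), for all integers $t,c\ge1$,
$$\mathbb P(Z_t\ge c)\le2^{t+b}\,\phi_n(\pi_0)\,\phi_n(\rho)^{c-1}.$$

*Proof.* Suppose the links in a slot are independent and each is OFF with probability at most $x$. Each of the $2n$ queues and servers is dead with probability at most $\binom ndx^{n-d}$. Each of the at most $4^n$ possible holes occurs with probability at most $x^{nH/2}$. So the slot is bad with probability at most $\phi_n(x)$.

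Now fix $c$ slots. For the first, take $x=\pi_0$. For each later one, condition on the link histories back to the first. The links remain independent, and (3) allows $x=\rho$. Multiply these bounds, and sum over the at most $2^{t+b}$ choices of slots. ∎

Write $Y_t=A(-t-b,-b-1)$, and let $g_t=t+b-Z_t$ be the number of good slots in $[-t-b,-1]$.

**Lemma 3.** Under any OPF policy, $W(0)>b$ implies that the following event occurs for some $t\ge1$:
$$\mathcal E_t=\Big\{g_t<Lt\ \text{ and }\ Y_t\ge m\big(g_t-\lfloor Lt/H\rfloor\big)\Big\}.$$

*Proof.* Let $-t-b$ be the last slot, no later than $-b-1$, that inherits no packet from the previous slot. Call the $Y_t$ packets arriving in $[-t-b,-b-1]$ *old*. They form at most $Lt$ layers and precede all other packets present during $[-t-b,-1]$.

An old packet remains after every slot of $[-t-b,-1]$. Before slot $-b-1$ this follows from the choice of $t$, and from then on it follows from $W(0)>b$.

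In a good slot, Lemma 1(b) and the OPF property show that the oldest non-empty layer is emptied. This is an old layer, and at least one old layer survives slot $-1$. Hence $g_t<Lt$.

Next, in a good slot, let $X$ consist of the packets in the first $H$ non-empty old layers, or in all of them if there are fewer. We apply Lemma 1(a) and the OPF property.

- If $|X|\ge m$, the $m$ oldest packets of $X$ are served.
- If $|X|<m$, all of $X$ is served. Since an old packet remains, $X$ must have comprised $H$ layers.

The second case empties $H$ old layers, so it occurs at most $\lfloor Lt/H\rfloor$ times. Every other good slot removes at least $m$ old packets. ∎

### B. Achievable Rate-function

*Proof of Theorem 2.* By Lemma 3, it suffices to show that $\sum_{t\ge1}\mathbb P(\mathcal E_t)\le e^{-nI_0(b)+o(n)}$.

*Part 1: fixed $t$.* For large $n$ we have $\lfloor Lt/H\rfloor=0$. On $\mathcal E_t$, either $Z_t\ge b+1$, or there is $c\in\{0,\dots,b\}$ with
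$$Z_t=c,\qquad t+b-c<Lt,\qquad Y_t\ge m(t+b-c).$$
Lemma 2 gives $\mathbb P(Z_t\ge c)\le e^{-nJ(c)+o(n)}$, which also holds trivially for $c=0$. For every $\theta>0$, Markov's inequality gives
$$\mathbb P\big(Y_t\ge m(t+b-c)\big)\le e^{n\lambda_t(\theta)-m\theta(t+b-c)}.$$
Since $m/n\to1$ and $\theta$ is arbitrary, this probability is at most $e^{-na_c+o(n)}$ when $t+b-c<Lt$. The variables $Y_t$ and $Z_t$ are independent, so
$$\mathbb P(\mathcal E_t)\le\sum_{c=0}^{b+1}e^{-nR_c+o(n)}=e^{-nI_0(b)+o(n)}.$$

*Part 2: large $t$.* Let $\delta=(1-p)/(L+4)$. If $\mathcal E_t$ occurs and $Z_t<\delta t$, then
$$Y_t\ge m(1-\delta-L/H)t\ge(1-2\delta)nt$$
for all $n$ beyond a threshold independent of $t$. This forces $A(\tau)>(p+\delta)n$ in more than $\delta t$ of the $t$ arrival slots, since otherwise $Y_t\le(p+\delta+L\delta)nt=(1-3\delta)nt$.

Put $\gamma=\min\{I_B(\delta,\delta),\frac\delta2\log\frac1\rho\}$. For large $n$ and all $t\ge T_B(\delta,\delta)$, Assumption 2 and Lemma 2 give
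$$\mathbb P(\mathcal E_t)\le e^{-ntI_B(\delta,\delta)}+\big(2^{b+1}\phi_n(\rho)^\delta\big)^t\le2e^{-\gamma nt}.$$
Fix an integer $t^*\ge\max\{1,T_B(\delta,\delta),I_0(b)/\gamma\}$. For large $n$, the terms with $t\ge t^*$ sum to at most $4e^{-nI_0(b)}$. Part 1 covers the finitely many other terms. ∎

**Remark 1.** Conditioning on the type and age of a link's current period shows that (3) holds with $\rho=1-\hat q$ whenever
$$\hat q=\min\Big\{\inf_k\mathbb P(D=k+1\mid D>k),\ \inf_k\mathbb P(U>k+1\mid U>k)\Big\}$$
is positive. So Theorem 2 also recovers the general bound of [1, Sec. IV] for $\hat q>0$.

## V. The Relationship Between the Two Bounds

The two conditions of [1] are as follows.

**Condition A.** The conditional probability that a link is ON in a slot, given its states in finitely many other slots, is non-decreasing in each given state (with OFF below ON).

**Condition B.** The OFF period is geometric: $\mathbb P(D>k)=\rho^k$ for some $\rho<1$.

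**Lemma 4.** Conditions A and B imply (3), with the same $\rho$.

*Proof.* After a history ending in OFF, the OFF probability is exactly $\rho$ by Condition B. Condition A for one-slot histories then gives $\rho\ge\pi_0>0$, so OFF periods of every length are possible.

If a history ends in a run of ON states, switch these to OFF one at a time, earliest first. Each step starts or lengthens an OFF run and shortens the unfinished ON run, so the history keeps positive probability. By Condition A, no step decreases the conditional OFF probability, whose final value is $\rho$. ∎

**Theorem 3.** Let Assumptions 1–3 and Conditions A and B hold, and let $b\ge0$.

(i) Every OPF policy satisfies $\underline I(b)\ge I_0(b)$, and $I_0(b)$ equals the value $I_U(b)$ claimed to be optimal in [1].

(ii) Every order-preserving policy satisfies $\overline I(b)\le I_0(b)$. In particular, strict OPF has $I(b)=I_0(b)$.

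(iii) Suppose that the links are i.i.d. in time, or that $I_0(b)=\min\{R_0,R_{b+1}\}$. The latter always holds if $L=1$ or $b=0$. Then every OPF policy has $I(b)=I_0(b)$, and no policy does better.

*Proof.* The inequality in (i) follows from Theorem 2 and Lemma 4.

Under Condition B, the value $I_U(b)$ defined in [1, Eqs. (7)–(8)] is the minimum of $R_0,\dots,R_{b+1}$ and, when $L>1$, the extra terms
$$I_A(t,b-c)+J(c+1),\qquad 1\le c\le b,\quad t=\frac{b-c}{L-1}\in\{1,2,\dots\}.$$
For such a term, $c<b$ and $t+b-(c+1)<Lt$. Since $I_A(t,\cdot)$ is non-decreasing, the term is at least $R_{c+1}$. The extra terms are therefore redundant, and $I_U(b)=I_0(b)$. (For i.i.d. channels, an upper bound of this shorter form appears in [5].)

Condition B also gives $-\log u_c=J(c)$, so (2) proves (ii). If the links are i.i.d. in time, then $v_c=u_c$, and (1) equals $I_0(b)$. For any links satisfying Condition B, (1) is at most $\min\{R_0,R_{b+1}\}$. Finally, $L=1$ makes $R_0,\dots,R_b$ infinite, and for $b=0$ only $R_0$ and $R_1$ occur in (4). This proves (iii). ∎

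**Remark 2.** In [1], the conclusion of (iii) is asserted without its extra hypothesis. The gap is in the event $\chi_2^c$ in the proof of Theorem 1 there. The leftover packet is placed in a fixed queue "without loss of generality", and the stationary outage probability is applied to that queue. But the policy chooses where packets are left after seeing the links, and correlated links carry information about future outages.

## VI. A Counterexample

Let the arrivals be i.i.d. over users and slots, equal to $2$ with probability $1/4$ and to $0$ otherwise. Let each link be a Markov chain that changes state with probability $1/5$. Take $b=1$. Then $L=2$, $p=\pi_0=1/2$ and $\rho=4/5$.

Assumptions 1 and 3 and Condition B are immediate. Assumption 2 follows from Hoeffding's inequality and a union bound over sets of slots. For Condition A, the conditional odds of ON are a product of one factor for the nearest given state on each side. At distance $k$, this factor is $(1+0.6^k)/(1-0.6^k)>1$ if that state is ON, and its reciprocal otherwise.

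Direct calculation gives $I_A(t,0)=t\log(2/\sqrt3)$, and the choice $\theta=\log3$ gives $I_A(t,1)\ge\log3$. Therefore
$$R_0\ge\log3,\qquad R_1=\log\frac4{\sqrt3}\approx0.837,\qquad R_2=\log\frac52\approx0.916.$$

**Theorem 4.** In this system, strict OPF has $I(1)=I_U(1)=\log(4/\sqrt3)$, whereas the optimal rate-function at $b=1$ is $\log(5/2)$.

*Proof.* Theorem 3 gives the first claim, and (1) bounds every policy by $\log(5/2)$. We construct a policy attaining this bound, for large $n$.

*The policy.* In each slot, *mark* the $d$ queues with the fewest ON links, breaking ties by index. A packet is *urgent* if its queue was marked in its arrival slot. It is *late* if its delay exceeds $1$.

A copy of every packet enters a virtual first-come first-served queue, which serves up to $m'=m-4d-1$ copies per slot regardless of the links. In each slot, the policy selects:

- the oldest late packet, if there is one;
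- all urgent packets that are not late;
- all packets that are not late and whose copies are served in this slot.

At most $1+4d+m'=m$ packets are selected, with at most $5\le H$ per queue. If there is no hole, the policy serves all selected packets outside dead queues, as Lemma 1(a) permits. Otherwise it idles. (If each queue must be served in FIFO order, keep this schedule as bookkeeping and send the same numbers of packets from the heads of the queues. This cannot increase $W$.)

*How a packet becomes late.* Fix a slot $\tau$ and consider five events.

1. *There is a hole in slot $\tau$ or $\tau+1$.* The probability is at most $2\cdot4^n2^{-nH/2}$.

2. *At least $d$ queues have fewer than $n/2-d$ ON links in slot $\tau$.* By Hoeffding's inequality, each queue does so with probability at most $e^{-2d^2/n}$. By independence, the event has probability at most $2^ne^{-2d^3/n}$, where $d^3/n\sim n^{5/4}$.

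3. *A copy that arrived by slot $\tau$ remains after slot $\tau+1$.* Going back to the start of the virtual busy period, we find $t\ge1$ with $A(\tau-t+1,\tau)>m'(t+1)$. Since $\mathbb E(5/2)^{A_i(\tau)}=37/16<5/2$, the probability for large $n$ is at most
$$\sum_{t\ge1}(37/16)^{nt}(2/5)^{m'(t+1)}\le(2/5)^{m'}.$$

4. *Some queue is dead in both slots.* At least $n-2d$ of its links are then OFF in both, so the probability is at most $n^{2d+1}(2/5)^{n-2d}$.

5. *Some queue has at least $n/2-d$ ON links in slot $\tau$ and is dead in slot $\tau+1$.* Given $k\ge n/2-d$ ON links, all $n$ links are OFF in the next slot with probability $(1/5)^k(4/5)^{n-k}\le4^d(2/5)^n$. Exempting some $d$ links costs a factor of at most $n^d5^d$. The probability is therefore at most $n(20n)^d(2/5)^n$.

These bounds do not depend on $\tau$, and their sum is $\varepsilon_n=(2/5)^ne^{o(n)}$.

Suppose none of the five events occurs, and consider a packet arriving in slot $\tau$. If it is urgent, it is served in slot $\tau$ or $\tau+1$, because its queue is not dead in both. If it is not urgent, its queue is unmarked and so has at least $n/2-d\ge d$ ON links in slot $\tau$. That queue is then dead in neither slot, and the packet is served together with its copy by slot $\tau+1$. Hence the expected number of packets from slot $\tau$ that ever become late is at most $2n\varepsilon_n$.

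*Removal of late packets.* The event $W(\tau)>1$ is determined before slot $\tau$. Given the past, that slot is good with probability at least $1-\phi_n(4/5)\ge1/2$, and then a late packet departs if there is one. Start the system empty in slot $1$. Late departures cannot outnumber the packets that become late, so
$$\frac1T\sum_{\tau=1}^T\mathbb P(W(\tau)>1)\le4n\varepsilon_n.\tag{5}$$

*Steady state.* The link states and the packets and copies present, with their ages and labels, form a countable Markov chain. Slots with no arrivals and all links ON lead from any state to a single empty state and preserve that state. So the chain is irreducible and aperiodic on its reachable states.

Only finitely many states have no packet or copy of delay above $1$. By (5) and the bound for event 3, this set has positive long-run probability. The chain is therefore positive recurrent and converges to a steady state. The same argument applies to strict OPF, using the bound of Section IV.

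Now (5) gives $\mathbb P(W(0)>1)\le(2/5)^ne^{o(n)}$ in steady state, as required. ∎

## VII. Conclusion

The delay guarantee for OPF policies follows from counting what they must serve in a good slot. Under Conditions A and B, this gives the full rate-function claimed in [1]. That value is optimal among order-preserving policies, and among all policies in the cases of Theorem 3(iii). It is not optimal in general, because a scheduler can gain by serving poorly connected queues early. We have not determined the optimal rate-function for all correlated channels when the minimum in (4) is attained only at indices $1\le c\le b$.

## References

[1] Z. Qian, B. Ji, K. Srinivasan, and N. B. Shroff, "Achieving delay rate-function optimality in OFDM downlink with time-correlated channels," arXiv:1601.06241, 2016.

[2] S. Bodas, S. Shakkottai, L. Ying, and R. Srikant, "Scheduling in multi-channel wireless networks: Rate function optimality in the small-buffer regime," in *Proc. ACM SIGMETRICS*, 2009.

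[3] M. Sharma and X. Lin, "OFDM downlink scheduling for delay-optimality: Many-channel many-source asymptotics with general arrival processes," in *Proc. Information Theory and Applications Workshop*, 2011.

[4] B. Ji, G. R. Gupta, X. Lin, and N. B. Shroff, "Low-complexity scheduling policies for achieving throughput and asymptotic delay optimality in multi-channel wireless networks," *IEEE/ACM Trans. Netw.*, 2014. arXiv:1301.3598.

[5] B. Ji, G. R. Gupta, M. Sharma, X. Lin, and N. B. Shroff, "Achieving optimal throughput and near-optimal asymptotic delay performance in multi-channel wireless networks with low complexity: A practical greedy scheduling policy," *IEEE/ACM Trans. Netw.*, 2015. arXiv:1212.1638.

[6] P. Hall, "On representatives of subsets," *J. London Math. Soc.*, vol. 10, pp. 26–30, 1935.

[7] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998, Sec. 2.2.
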